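\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newcommand{\calF}{{\mathcal F}}
\newcommand{\calL}{{\mathcal L}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Statistical Risk of Deep Nets and Other Convex Classes\\ at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For any convex class of functions that agree at one point, with arbitrary design and noise bounded by $\sigma\ge0$, the minimax mean square risk is shown to be within numerical constants of $\epsilon_n^2+D_n^2/n$. Here $\epsilon_n$ is a local metric entropy rate and $D_n$ is the longest diagonal of a box that the class shatters on at most $n$ points. Neither metric entropy nor Rademacher complexity can take the place of $D_n$. We also show, for any class and any noise, that averaging least squares fits over subsamples gives root prediction error within six Rademacher complexities of the best in the class. This removes the logarithmic factors from the optimistic rates for convex smooth losses. For ReLU networks with $L$ layers, $d$ inputs and path variation $V$, the risk is at most of order $\sigma V\sqrt{(L+\log d)/n}+V^2(L+\log d)/n$. When $d\ge n^2$ and $L\le\log d$ this is the minimax rate at every noise level, up to the trivial bound $V^2$.
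\end{abstract}

\section{Introduction}

Consider the task of estimating a function $f^*$ from independent, identically distributed observations $(X_i,Y_i)$, $i=1,\ldots,n$, with $Y_i=f^*(X_i)+\varepsilon_i$. The noise has conditional mean zero and size $\sigma$. The design distribution $P_X$ is arbitrary and unknown, and $f^*$ lies in or near a convex class $\calF$. The risk of an estimator is $E\|\hat f-f^*\|^2$, with the norm of $L_2(P_X)$. The example in view is the class of ReLU networks with $L$ layers, $d$ inputs and total path variation at most $V$. For networks with range $[-B,B]$, Barron and Klusowski \cite{BK} bound the risk of least squares by a multiple of
\begin{equation}\label{eq:BK}
(\sigma+B)\,V\sqrt{(L+\log d)/n}.
\end{equation}
They use Rademacher and Gaussian complexity, and they ask how these tools compare with metric entropy. They expect that entropy cannot be outperformed, because of its relationship to minimax risk.

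That relationship \cite{LeCam,Birge,YB} settles the risk of a convex class when the design is fixed \cite{Neykov}, and also when the design is random and $\sigma$ is comparable to $B$ \cite{PN}. Networks, though, are often fit to responses with little noise. As $\sigma$ decreases to zero the entropy rate vanishes, while \eqref{eq:BK} hardly changes. In general neither describes the risk, which is then the cost of predicting at inputs not yet seen.

Several results bear on this regime. There are sharp bounds under sub-Gaussian assumptions on the design \cite{Mendelson}. For noiseless data and arbitrary design, there are bounds through the fat-shattering dimension and its relatives, taken one scale at a time \cite{BL,ACSZ}, and a characterization of learnability through optimal orientations of one-inclusion graphs \cite{AHKKV}. For general noise, Srebro, Sridharan and Tewari \cite{SST} obtain ``optimistic'' rates with leading terms $\sigma R_n\log^{3/2}n+R_n^2\log^3n$, where $R_n$ is the worst-case normalized Rademacher complexity. To our knowledge, no formula has been available that is correct up to constants for general convex classes and all noise levels.

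Here we give such a formula for bounded noise. The minimax risk is of order
\[
\epsilon_n^2+D_n^2/n ,
\]
with constants that depend on nothing. The first term is a local entropy rate. In the second, $D_n^2$ is the largest sum of squared margins with which the class shatters at most $n$ points, each point being allowed its own margin. We also show that the Rademacher complexity gives the bound $\sigma R_n+R_n^2$, with no logarithms and no condition on the noise beyond a finite variance. The estimator for this second result is an average of least squares fits. For deep nets it is again a deep net, with the same depth and variation.

Section \ref{sec:deep} recalls the network class. Section \ref{sec:complexity} bounds risk by Rademacher complexity. Section \ref{sec:entropy} proves the formula for the minimax risk, which is our main result, and shows by example that neither of the standard tools determines it. Section \ref{sec:risk} returns to deep nets, with matching lower bounds and with adaptation to unknown $V$.

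Throughout, $K$ denotes a numerical constant that may change from line to line, and logarithms are natural. Suprema and selections are taken to be measurable. Empirical minima are taken to be attained; otherwise near-minimizers serve. Estimators may be randomized and need not belong to $\calF$.

\section{Deep Nets}\label{sec:deep}

Let $\phi(z)=\max\{z,0\}$. Start from the $2d$ functions $\pm Vx_j$ on $[-1,1]^d$ and apply $L$ times the operation $\calF\mapsto\mathrm{conv}\{\pm\phi\circ\calF\}$. Call the result $\calF_{L,V}$. By \cite[Theorem 1]{BK}, these are the networks with $L$ layers of ReLU units, of any widths, whose absolute path weights sum to at most $V$. Offsets are provided by designs that hold one input at $1$. The class is convex, and its members are bounded by $V$ and vanish at the origin. Since $x_j=\phi(x_j)-\phi(-x_j)$, it contains every linear function whose coefficients have $\ell_1$ norm at most $V/2$.

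Set $\Lambda=L\log2+\log(2d)$. We need the complexity bound of \cite{BK}, which builds on \cite{GRS}, in a weighted form.

\begin{lemma}\label{lem:net}
Let the $\xi_i$ be independent random signs, or independent standard normals. For $x_i\in[-1,1]^d$ and $\sum_i\lambda_i^2\le1$, let $W=\sup_{f\in\calF_{L,1}}\sum_i\xi_i\lambda_if(x_i)$. Then, for $s\ge0$,
\[
EW\le\sqrt{2\Lambda},\qquad P(W>s)\le e^{\Lambda-s^2/2},\qquad EW^2\le2\Lambda+2 .
\]
\end{lemma}

\begin{proof}
By \cite[Lemma 1]{BK}, replacing a set $A\subset\mathbb R^n$ by $\mathrm{conv}\{\pm\phi\circ A\}$ at most doubles $E\sup_{a\in A}\exp\{t(\sum_i\xi_ia_i)_+\}$, for $t>0$. We may take $\lambda_i\ge0$, and then multiplication of coordinate $i$ by $\lambda_i$ commutes with this operation. The starting set is symmetric and consists of at most $2d$ vectors of length at most $1$. Hence $Ee^{tW}\le e^{\Lambda+t^2/2}$. The first two claims follow from the inequalities of Jensen and Markov. Since $W\ge0$, the third follows by integrating the second.
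\end{proof}

\section{Complexities and Averages over Subsamples}\label{sec:complexity}

In this section $\calF$ is any class of real functions and the $\xi_i$ are independent random signs. Define
\[
R_n=\sup_{x_1,\ldots,x_n}E\sup_{f\in\calF}\frac1n\sum_{i=1}^n\xi_if(x_i),
\qquad
C_n=\sup_{x_1,\ldots,x_n}\ \sup_{\sum\lambda_i^2\le1}E\sup_{f\in\calF}\sum_{i=1}^n\xi_i\lambda_if(x_i).
\]
For deep nets, Lemma \ref{lem:net} gives $C_n\le V\sqrt{2\Lambda}$. In general the weights cost only a constant, by a replication argument known from the theory of type in Banach spaces \cite{James}.

\begin{lemma}\label{lem:weights}
$\sqrt n\,R_n\le C_n\le\sqrt{8n}\,R_n$.
\end{lemma}

\begin{proof}
Equal weights give the first inequality. For the second, repeat $x_i$ exactly $m_i=\lceil n\lambda_i^2\rceil$ times. This makes at most $2n$ points, so $E\sup_f\sum_iS_if(x_i)\le2nR_n$, where $S_i$ is a sum of $m_i$ independent signs. Write $S_i=\xi_i|S_i|$. By Jensen's inequality, the left side does not increase when $|S_i|$ is replaced by its mean. By Khinchine's inequality that mean is at least $\sqrt{m_i/2}\ge|\lambda_i|\sqrt{n/2}$. The expected supremum is even and convex in each weight, so it is nondecreasing in the magnitude of each weight. The claim follows.
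\end{proof}

The next observation is that the complexity limits how much a fit at $x_i$ can depend, on average, on whether $i$ is among the observations used.

\begin{lemma}[Stability Lemma]\label{lem:stable}
Fix $x_1,\ldots,x_N$, and assign a function $f_S\in\calF$ to each $S\subset\{1,\ldots,N\}$ in any manner. Let $a_i^+$ be the average of $f_S(x_i)$ over the sets containing $i$, and $a_i^-$ the average over the other sets. Then $\sum_i(a_i^+-a_i^-)^2\le4C_N^2$.
\end{lemma}

\begin{proof}
Take $S=\{i:\xi_i=1\}$. For every unit vector $\lambda$,
\begin{equation}\label{eq:stable}
\sum_i\lambda_i(a_i^+-a_i^-)=2E\sum_i\xi_i\lambda_if_S(x_i)\le2C_N .
\end{equation}
Now maximize over $\lambda$.
\end{proof}

Let $\ell(u,y)\ge0$ be a loss that is convex in $u$, with $\sqrt\ell$ being $\kappa$-Lipschitz in $u$. Squared error has $\kappa=1$. Any nonnegative convex loss on the line whose derivative is $\beta$-Lipschitz qualifies with $\kappa^2=\beta/2$, because $(\ell')^2\le2\beta\ell$. Write $\calL(f)=E\ell(f(X),Y)$.

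For a subset $S$ of the sample, let $\hat f_S$ minimize $\sum_{i\in S}\ell(f(X_i),Y_i)$ over $\calF$. Ties are broken by any rule that depends only on the unordered observations in $S$. Our estimator is
\[
\bar f_n=2^{-n}\sum_{S\subset\{1,\ldots,n\}}\hat f_S ,
\]
which is a form of Breiman's bagging \cite{Breiman}.

\begin{theorem}\label{thm:bag}
For every class $\calF$ and every distribution of $(X,Y)$,
\[
\sqrt{E\,\calL(\bar f_n)}\ \le\ \inf_{f\in\calF}\sqrt{\calL(f)}+\frac{2\kappa\,C_{n+1}}{\sqrt{n+1}}
\ \le\ \inf_{f\in\calF}\sqrt{\calL(f)}+6\kappa R_{n+1}.
\]
\end{theorem}

\begin{proof}
Fix $N=n+1$ observations and apply Lemma \ref{lem:stable} to the fits $\hat f_S$. Let $E_S$ denote the average over all subsets. For any $f\in\calF$, by convexity and then by the minimizing property,
\[
\sum_i\ell(a_i^+,Y_i)\le2E_S\sum_{i\in S}\ell(\hat f_S(X_i),Y_i)
\le2E_S\sum_{i\in S}\ell(f(X_i),Y_i)=\sum_i\ell(f(X_i),Y_i).
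\]
The Lipschitz property and the triangle inequality in $\mathbb R^N$ now give
\begin{equation}\label{eq:loo}
\Big(\sum_i\ell(a_i^-,Y_i)\Big)^{1/2}\le\Big(\sum_i\ell(f(X_i),Y_i)\Big)^{1/2}+2\kappa C_N .
\end{equation}
Here $a_i^-$ is the value at $X_i$ of our estimator built from the other $n$ observations. So each $\ell(a_i^-,Y_i)$ has expectation $E\calL(\bar f_n)$. Take the root mean square of \eqref{eq:loo} over the data, divide by $\sqrt N$, and use Lemma \ref{lem:weights}.
\end{proof}

Soloff, Barber and Willett \cite{SBW} use the correlation between a fit and the inclusion indicators to show that bagging is stable at a fixed test point. In Lemma \ref{lem:stable} the test point varies with the omitted observation, and that is how the complexity of the class enters. In noiseless binary classification, votes over subsamples were known to remove a logarithm \cite{Hanneke,Larsen}.

A Ces\`aro average of these estimators gives a bound in probability, by the forward and reverse martingale method of \cite{ACSZ}. For convex losses it is the excess risk bound of \cite[Theorem 1]{SST} with the factors $\log^{3/2}n$ and $\log^3n$ removed.

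\begin{corollary}\label{cor:prob}
Suppose also that $\ell(f(x),y)\le b$ for all $f\in\calF$ and all $(x,y)$. Let $\tilde f$ be the average of $\bar f_{t-1}$ over $n/2<t\le n$. For any $f\in\calF$, with probability at least $1-\delta$,
\[
\calL(\tilde f)\le\calL(f)+K\big(\sqrt{\calL(f)\,\gamma}+\gamma\big),
\qquad \gamma=\kappa^2R_n^2+\frac{b\log(4/\delta)}n .
\]
\end{corollary}

\begin{proof}
Fix $0<\eta\le1$. If $W_t\in[0,b]$ is an adapted sequence with conditional means $M_t$, then each of
\[
\sum W_t\le(1+\eta)\sum M_t+\frac{2b}\eta\log\frac4\delta,\qquad
\sum M_t\le(1+\eta)\sum W_t+\frac{2b}\eta\log\frac4\delta
\]
fails with probability at most $\delta/4$. This follows from Markov's inequality, since the conditional mean of $e^{\pm\eta W_t/b}$ is at most $\exp\{(e^{\pm\eta}-1)M_t/b\}$.

Take $W_t=\ell(\bar f_{t-1}(X_t),Y_t)$ and $W'_t=\ell(f(X_t),Y_t)$. In forward time their conditional means are $\calL(\bar f_{t-1})$ and $\calL(f)$. In reverse time, condition on the unordered first $t$ observations and on all later ones. By \eqref{eq:loo} the resulting means satisfy $\sqrt{M_t}\le\sqrt{M'_t}+2\kappa C_n/\sqrt t$, so that $M_t\le(1+\eta)M'_t+K\kappa^2R_n^2/\eta$. Pass in turn from the sum of the $\calL(\bar f_{t-1})$ to the sums of $W_t$, $M_t$, $M'_t$, $W'_t$ and $\calL(f)$. With convexity this gives $\calL(\tilde f)\le(1+\eta)^5\calL(f)+K\gamma/\eta$. Choose $\eta=\min\{1,\sqrt{\gamma/\calL(f)}\}$.
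\end{proof}

\begin{remark}
Without the averaging, a logarithm can be necessary. Let $\calF$ be the unit ball of $\ell_2$, viewed as functions on the positive integers, so that $C_n=1$. Let $Y=0$, and let the design be uniform on $k=\lceil2n/\log n\rceil$ points. With probability tending to one, some point is not observed. Its indicator is then a least squares fit, and its squared error is $1/k$, of order $(\log n)/n$.
\end{remark}

\section{Metric Entropy and Shattered Boxes}\label{sec:entropy}

Let $r_n(\calF,\sigma)$ be the minimax risk over all distributions for which $E[Y|X]=f^*(X)$ with $f^*\in\calF$ and $|Y-f^*(X)|\le\sigma$. Two quantities determine it.

The first is a local entropy. Let $H(\epsilon)$ be the supremum of $\log M$ over finitely supported distributions $P$ and functions $f_0,f_1,\ldots,f_M\in\calF$ such that, for distinct $i,j\ge1$,
\[
\|f_i-f_j\|_{L_2(P)}>\epsilon/2,\qquad \|f_i-f_0\|_{L_2(P)}\le\epsilon,\qquad \|f_i-f_0\|_{L_\infty(P)}\le\sigma .
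\]
Set
\[
\epsilon_n=\sup\{\epsilon>0:\ n\epsilon^2\le\sigma^2H(\epsilon)\},
\]
with $\epsilon_n=0$ if the set is empty. Note that $\epsilon_n\le4\sigma$. For convex $\calF$ the function $H$ is nonincreasing, as is seen by shrinking toward $f_0$.

For the second, say that $\calF$ \emph{shatters} the intervals $[u_i,v_i]$ at the points $x_i$, $i=1,\ldots,k$, if for every $S\subset\{1,\ldots,k\}$ some $f\in\calF$ has $f(x_i)\ge v_i$ for $i\in S$ and $f(x_i)\le u_i$ for $i\notin S$. Set
\[
D_n^2=\sup\Big\{\sum_{i=1}^k(v_i-u_i)^2:\ k\le n,\ \calF\text{ shatters the }[u_i,v_i]\text{ at some }x_1,\ldots,x_k\Big\}.
\]
The fat-shattering dimension of \cite{KS} concerns intervals of a common length. Here the lengths are free. Any two members of $\calF$ differ by at most $D_1\le D_n$ at every point.

\begin{theorem}\label{thm:main}
Let $\calF$ be a convex class whose members agree at some point $x_0$. For all $n\ge1$ and $\sigma\ge0$,
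\[
\frac1K\Big(\epsilon_n^2+\frac{D_n^2}n\Big)\ \le\ r_n(\calF,\sigma)\ \le\ K\Big(\epsilon_n^2+\frac{D_n^2}n\Big).
\]
In particular, the noiseless minimax risk is of order $D_n^2/n$.
\end{theorem}

\begin{remark}
The point $x_0$ lets the design produce uninformative observations, and such a point can be adjoined to any domain. It excludes cases such as the class of constants, which one noiseless observation identifies. Some assumption like convexity is also needed. In a general class, the identity of $f$ can be written into the remote digits of each value $f(x)$, as noted in \cite{BLW}.
\end{remark}

\begin{remark}
The standard tools cannot replace $D_n$. Consider the $1$-Lipschitz functions on the unit square that vanish at the origin, and the functions on $\{0,1,2,\ldots\}$ with $f(0)=0$ and $|f(j)|\le j^{-1/2}$. For both classes the $\epsilon$ entropy, maximized over designs, is of order $\epsilon^{-2}$.

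For the second class $D_n^2=4\sum_{j\le n}1/j$, so the noiseless risk is of order $(\log n)/n$. For the first, shattered intervals of lengths $w_i$ satisfy $w_i+w_j\le2|x_i-x_j|$ for $i\ne j$. The open discs of radius $w_i/2$ about the $x_i$ are then disjoint, so $D_n$ is bounded and the risk is of order $1/n$. Thus the order of the entropy does not determine the risk. Nor is the risk always of order $R_n^2$, since for the first class $R_n^2$ is at least of order $(\log n)/n$, by the matching theorem of \cite{AKT}.
\end{remark}

We begin with the lower bound.

\begin{lemma}\label{lem:lower}
Under the assumptions of Theorem \ref{thm:main}, $r_n(\calF,\sigma)\ge r_n(\calF,0)\ge D_n^2/(16n)$ and $r_n(\calF,\sigma)\ge\epsilon_n^2/K$.
\end{lemma}

\begin{proof}
A convex set in $\mathbb R^k$ that meets all $2^k$ closed orthants at a point $p$ contains $p$. Indeed, pair the orthants that differ in the last sign, combine each pair of points so as to match the last coordinate of $p$, and use induction. So if $\calF$ shatters the $[u_i,v_i]$, then every vertex of $\prod_i[u_i,v_i]$ equals $(f(x_1),\ldots,f(x_k))$ for some $f\in\calF$. We may assume $u_i<v_i$, and then $x_0,x_1,\ldots,x_k$ are distinct.

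Give mass $1/(2n)$ to each of $x_1,\ldots,x_k$ and the rest to $x_0$. Let $f^*$ correspond to a uniformly random vertex, and add no noise. With probability at least $1/2$ the point $x_i$ is not observed, and the mean square error there is then at least $(v_i-u_i)^2/4$. This proves the first claim.

For the second, take $\epsilon>0$ with $n\epsilon^2\le\sigma^2H(\epsilon)$, and a corresponding design $P$ and packing with $\log M\ge n\epsilon^2/\sigma^2$. If $M=2$, add the midpoint. In either case we have $M\ge3$ functions at distances greater than $\epsilon/4$. Put $h_j=(f_j-f_0)/8$. Under hypothesis $j$, let $Y$ take the two values $f_0(X)\pm\sigma/2$, with conditional mean $f_0(X)+h_j(X)$. This distribution is allowed, because $|h_j|\le\sigma/8$ on the support of $P$.

Bounding Kullback divergence by chi-square, the divergence of the sample from the case $h=0$ is at most $4n\|h_j\|^2/\sigma^2\le(\log M)/16$. By Fano's inequality, every test among the hypotheses errs with probability at least $1-1/16-\log2/\log3>1/4$. The regression functions are $\epsilon/32$ apart, so the risk is at least $(\epsilon/64)^2/4$.
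\end{proof}

The estimator for the upper bound has two stages. The first controls the errors that are large compared with $\sigma$, at all scales together. The second removes the noise. The first stage rests on a weighted form of the one-inclusion bound of Haussler, Littlestone and Warmuth \cite{HLW}, which we prove by the shifting argument of \cite{Haussler}. A set $A\subset\{0,1\}^N$ shatters a set of coordinates if its projection on them is onto.

\begin{lemma}\label{lem:oig}
Let $A\subset\{0,1\}^N$ and $w_i\ge0$, and suppose $\sum_{i\in S}w_i\le W$ for every $S$ that $A$ shatters. There is a randomized rule for guessing $a_i$ from the other coordinates of $a$ such that, for every $a\in A$,
\[
\sum_iw_i\,P(\text{the guess of }a_i\text{ is wrong})\le W .
\]
\end{lemma}

\begin{proof}
For $A'\subset A$, let $e_i(A')$ count the edges in direction $i$, that is, the pairs in $A'$ differing only in coordinate $i$. We claim that
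\begin{equation}\label{eq:density}
\sum_iw_i\,e_i(A')\le W|A'| .
\end{equation}
A shift in direction $j$ changes $a_j$ from $1$ to $0$ whenever the resulting vector is not already in the set. It preserves the size of the set and the count $e_j$. It does not decrease any other $e_i$. Indeed, two lines in direction $j$ that are adjacent in direction $i$, holding $p$ and $p'$ points, are joined by at most $\min\{p,p'\}$ edges before the shift and by exactly that many after it. A shift also creates no new shattered set, since a vector with $a_j=1$ remains only if both points of its line were present.

Repeated shifts end in a set that is closed downward. There the support of every vector is shattered, and $e_i$ is the number of vectors with $a_i=1$. So the weighted edge count is $\sum_a\sum_{i:a_i=1}w_i\le W|A'|$, which proves \eqref{eq:density}.

Give each edge of $A$ in direction $i$ the weight $w_i$. By \eqref{eq:density}, any set of edges has weight at most $W$ times the number of its endpoints. By the max-flow min-cut theorem, the weight of each edge can be divided between its two ends so that no vertex receives more than $W$ in all. If the known coordinates have one completion in $A$, guess it. If they have two, these form an edge. Guess at random so that the probability of error at each end is that end's fraction of the weight.
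\end{proof}

A \emph{question} is a point $x$ together with an interval $[u,v]$ of width $v-u\ge4\sigma$. An observation $(x,y)$ \emph{answers} it if $y\le u$ or $y\ge v$, the answer being which of the two holds. A \emph{guesser} assigns an answer to every question.

\begin{lemma}\label{lem:guess}
Let $\sigma>0$. Fix a randomized rule that assigns to each observation either no question or a question that it answers. From $m<n$ observations one can construct a guesser such that, for the question assigned to a new observation,
\[
E\big[\,(\text{width})^2\,1\{\text{the guess is wrong}\}\big]\le4D_n^2/m .
\]
An observation with no question contributes zero.
\end{lemma}

\begin{proof}
Given a question to be guessed, list it in random order with the questions assigned to the $m$ observations. Say that $f$ answers $(x,[u,v])$ if $f(x)\le u+\sigma$ or $f(x)\ge v-\sigma$. Let $A$ be the set of answer vectors of those $f\in\calF$ that answer the whole list. Apply Lemma \ref{lem:oig} with the squared widths as weights, and guess arbitrarily if there is no completion in $A$. The narrowed intervals keep at least half of their widths, so we may take $W=4D_n^2$.

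Suppose the question comes from a new observation. Since the noise is at most $\sigma$, the function $f^*$ gives the observed answer to every question on the list. So the true answer vector is in $A$. By exchangeability, each of the $m+1$ observations is equally likely to be the new one, and the expectation is at most $W/(m+1)$.
\end{proof}

Let $\varphi(z)=z^2\,1\{|z|>20\sigma\}$. In the next proof, one guesser proposes a correction to the current fit and a second chooses between the old and new values. This pattern recalls Schapire's boosting construction \cite{Schapire}. The proposal may be very poor where the current fit is good. That does no harm, because the cost of the choice in Lemma \ref{lem:guess} does not depend on the widths.

\begin{lemma}[Large errors]\label{lem:large}
Let $\sigma>0$ and $n\ge16$. From $n/2$ observations one can construct a function $g$ with $E\varphi(Y-g(X))\le KD_n^2/n$, where $(X,Y)$ is a new observation.
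\end{lemma}

\begin{proof}
We show that $2m$ fresh observations turn any function $g$ into a function $g'$ with
\begin{equation}\label{eq:step}
E\varphi(Y-g'(X))\le\tfrac14E\varphi(Y-g(X))+3600\,D_n^2/m .
\end{equation}
The randomization of each guesser is drawn once, so that $g'$ is a fixed function in later steps.

\emph{The proposal.} Let $t_l=16\sigma(5/4)^l$. For $s=\pm1$ and $l\ge0$, let $q(x,s,l)$ be the question at $x$ whose interval has ends $g(x)+st_l$ and $g(x)+st_{l+1}$. Its width is $t_l/4\ge4\sigma$. Writing $z=y-g(x)$, call its answer \emph{near} if $sz\le t_l$ and \emph{far} if $sz\ge t_{l+1}$.

For an observation $(x,y)$, let $s_0$ be the sign of $z$, with $s_0=1$ if $z=0$. Let $k\ge0$ be the least integer with $|z|\le t_{k+1}$. Call $q(x,s,l)$ \emph{relevant} if $l\ge\max\{k-1,0\}$ and $(s,l)\ne(s_0,k)$. The observation answers every relevant question. The answer is far for $(s_0,k-1)$ and near for all the others.

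Assign a question to the observation as follows. Draw $s$ uniformly, and draw $l=k-1+j$ with probability $\frac9{25}(\frac{16}{25})^j$ for $j\ge0$. Keep $q(x,s,l)$ if it is relevant. For each relevant question, its probability times its squared width is
\[
\tfrac9{800}\big(\tfrac{16}{25}\big)^2t_{k+1}^2\ \ge\ t_{k+1}^2/218 .
\]
Construct the guesser of Lemma \ref{lem:guess} from $m$ observations. Let $G$ be the event that it is wrong on at least one question relevant to a new observation. By the union bound,
\begin{equation}\label{eq:G}
E[\,t_{k+1}^21_G]\le872\,D_n^2/m .
\end{equation}

For each $x$, find a pair $(s,l)$ with the largest $l$ for which the guess on $q(x,s,l)$ is far, and set $h(x)=g(x)+st_{l+1}$. If there is no such pair, or no largest $l$, set $h(x)=g(x)$. Suppose $G$ does not occur. If $k\ge1$, then $h(x)-g(x)$ is $s_0t_k$ or $s_0t_{k+1}$, and so $|y-h(x)|\le t_k/4\le|z|/4$. If $k=0$, then $h(x)-g(x)$ is $0$ or $s_0t_1$, and both $g(x)$ and $h(x)$ are within $t_1=20\sigma$ of $y$.

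\emph{The choice.} The distance $\Delta(x)=|h(x)-g(x)|$ is either zero or at least $20\sigma$. Where it is zero, put $g'(x)=g(x)$. Elsewhere, the middle third of the interval between $g(x)$ and $h(x)$ is a question, which we assign to $(x,y)$ if $y$ answers it. Construct a second guesser from the other $m$ observations. Let $g'(x)$ be whichever of $g(x)$ and $h(x)$ lies on the side that it guesses. Let $G'$ be the event that the new observation answers its question and the guess is wrong. Lemma \ref{lem:guess} gives
\begin{equation}\label{eq:G'}
E[\Delta^21_{G'}]\le36\,D_n^2/m .
\end{equation}

Let $\nu=\min\{|y-g(x)|,|y-h(x)|\}$. The error $|y-g'(x)|$ equals $\nu$ if the guess is right or $\Delta=0$. It is at most $2\nu$ if $y$ is inside the middle third, and at most $\nu+\Delta$ in any case. Hence $(y-g'(x))^2\le4\nu^2+2\Delta^21_{G'}$.

On $G$ we use $\nu\le|z|\le t_{k+1}$. Off $G$, either $k=0$ and $\varphi(y-g'(x))=0$, or $k\ge1$ and $4\nu^2\le z^2/4=\varphi(z)/4$. In all cases,
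\[
\varphi(y-g'(x))\le\tfrac14\varphi(z)+4t_{k+1}^21_G+2\Delta^21_{G'} .
\]
Now \eqref{eq:step} follows from \eqref{eq:G} and \eqref{eq:G'}.

\emph{Iteration.} Start from any $g\in\calF$. Then $\varphi(Y-g(X))\le4(f^*(X)-g(X))^2\le4D_n^2$. Apply \eqref{eq:step} with $m=2,4,\ldots,2^I$, where $I$ is the largest integer with $2^{I+2}\le n/2$. By induction, the expectation after step $i$ is at most $7200\,D_n^2/2^i$. Since $2^I>n/16$, the lemma follows.
\end{proof}

The second stage is least squares over a net. The net is formed on a set of inputs that includes the point of prediction, so that the design distribution need not be known.

\begin{lemma}[Small errors]\label{lem:small}
Let $\calF$ be as in Theorem \ref{thm:main}, with $\sigma>0$ and $n\ge16$. Given any function $g$, from $n/2$ fresh observations one can construct $\hat f$ with
\[
E\|\hat f-f^*\|^2\le K(\epsilon_n^2+\Phi),\qquad\Phi=E\varphi(Y-g(X)).
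\]
\end{lemma}

\begin{proof}
Suppose first that $\epsilon_n<\sigma/(4\sqrt n)$. For $\epsilon$ slightly larger than $\epsilon_n$ we have $\epsilon\le\sigma$ and $H(\epsilon)<\log2$. Taking point masses for $P$ and using convexity, we see that members of $\calF$ differ everywhere by at most $\epsilon/2$. Any fixed member then serves as $\hat f$. So assume $\sigma^2/n\le16\epsilon_n^2$.

Call an observation \emph{kept} if $|Y-g(X)|\le20\sigma$, and in that case put $(X',Z)=(X,Y-g(X))$. Otherwise put $(X',Z)=(*,0)$, where $*$ is a new point at which all members of $\calF-g$ are defined to be zero. Let $e=f^*-g$ and $b=21\sigma$, so that $|Z|\le b$ and $|e(X')|\le b$. The function $\mu(X')=E[Z|X']$ is within $\sigma$ of $e(X')$. Since $E[\varepsilon|X]=0$,
\begin{equation}\label{eq:bias}
E(\mu-e)^2(X')\le\sigma E\big|E[\varepsilon1_{\rm kept}|X]\big|\le\sigma^2P(\text{not kept})\le\Phi .
\end{equation}

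Let $m=\lfloor n/4\rfloor$. Consider $2m$ transformed observations, the last of which is the new one, and let $\|\cdot\|_{2m}$ be the root mean square over their inputs. Let $A$ consist of the members of $\calF-g$ that are bounded by $b$ at these inputs. It is convex and contains $e$.

Put $H_0=H(2\epsilon_n)$, which is less than $4n\epsilon_n^2/\sigma^2$. Let $\epsilon$ be a large enough numerical multiple of $\epsilon_n$ that
\[
\epsilon\ge84\epsilon_n\quad\text{and}\quad\alpha:=\frac{m\epsilon^2}{272\,b^2}\ge\max\{1,4H_0\}.
\]
Choose a maximal subset $\tilde A$ of $A$ with distances greater than $\epsilon$, depending only on the unordered inputs. Let $\hat h$ minimize $\sum_{i\le m}(Z_i-h(X'_i))^2$ over $\tilde A$, with ties broken without regard to the order of the last $m$ inputs. The estimate is $\hat f(x)=g(x)+\hat h(x)$, computed with $X'_{2m}=x$. If $A$ is empty for this $x$, take $\hat h=0$.

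Members of $A$ differ by at most $42\sigma$ at the inputs. Shrink a ball of $A$ of radius $r\ge\epsilon$ toward its center by the factor $42$, and move the empirical mass at $*$ to $x_0$. The definition of $H$ then shows that the ball is covered by $e^{H_0}$ balls of radius $r/2$ with centers in $A$. Repeating this, a ball of radius $2^j\epsilon$ contains at most $e^{(j+1)H_0}$ members of $\tilde A$.

Let $\bar h$ be a member of $\tilde A$ within $\epsilon$ of $e$, chosen from the unordered inputs. For $h\in\tilde A$, write $\delta_i=(h-\bar h)(X'_i)$, and set
\[
Q(h)=\sum_{i\le2m}\delta_i^2,\qquad
U(h)=8\sum_{i\le m}(Z_i-\mu(X'_i))\,\delta_i+\sum_{i\le m}(\delta_{i+m}^2-\delta_i^2).
\]
For $h=\hat h$ the minimizing property reads $\sum_{i\le m}\delta_i^2\le2\sum_{i\le m}(Z_i-\bar h(X'_i))\delta_i$. With $2(\mu-\bar h)\delta\le2(\mu-\bar h)^2+\delta^2/2$, this gives $Q(\hat h)\le U(\hat h)+16m\|\mu-\bar h\|_{2m}^2$. Hence
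\begin{equation}\label{eq:basic}
Q(\hat h)\le\max_{h\in\tilde A}\{2U(h)-Q(h)\}+32m\|\mu-\bar h\|_{2m}^2 .
\end{equation}

Condition on the unordered pairs $\{X'_i,X'_{i+m}\}$, which fixes $\tilde A$, $\bar h$ and $Q$. Apply Hoeffding's lemma first to the responses and then to the order within each pair. Since $|\delta_i|\le2b$, the variable $U(h)$ is sub-Gaussian with variance parameter $(64+4)b^2Q(h)$. With $t=1/(272b^2)$, we get $Ee^{t(2U-Q)}\le e^{-tQ/2}$. Group the members $h\ne\bar h$ according to $2^{j-1}\epsilon<\|h-\bar h\|_{2m}\le2^j\epsilon$. Then
\[
\sum_{h\in\tilde A}e^{-tQ(h)/2}\le1+\sum_{j\ge1}e^{(j+1)H_0-4^{j-1}\alpha}\le2 .
\]
So the maximum in \eqref{eq:basic} has expectation at most $(\log2)/t$. Together with \eqref{eq:bias}, this gives
\[
E\|\hat h-e\|_{2m}^2\le K(\sigma^2/n+\epsilon^2+\Phi)\le K(\epsilon_n^2+\Phi).
\]

By symmetry in the last $m$ inputs, $E(\hat h-e)^2(X'_{2m})$ is at most twice this. That bounds the contribution to the risk from the event that the new observation is kept. If it is not kept, then $|\hat f(X)-f^*(X)|\le b+\sigma+|Y-g(X)|\le3|Y-g(X)|$, which contributes at most $9\Phi$.
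\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound is Lemma \ref{lem:lower}. For $n<16$, any fixed member of $\calF$ has risk at most $D_n^2\le16D_n^2/n$. For $n\ge16$ and $\sigma>0$, apply Lemma \ref{lem:large} to half of the sample and Lemma \ref{lem:small} to the other half. Finally, $r_n(\calF,0)\le r_n(\calF,\sigma)$ and $\epsilon_n\le4\sigma$, so the noiseless case follows by letting $\sigma$ tend to zero.
\end{proof}

\section{Statistical Risk}\label{sec:risk}

Theorem \ref{thm:main} applies to $\calF_{L,V}$ for all values of the parameters. Theorem \ref{thm:bag} gives explicit constants and allows unbounded noise, and for these networks in high dimension it is sharp.

\begin{theorem}\label{thm:net}
Let $\bar f_n$ be the average over subsamples of the least squares fits in $\calF_{L,V}$. Then $\bar f_n\in\calF_{L,V}$. For any design, any $f^*\in\calF_{L,V}$, and any noise with $E[\varepsilon|X]=0$ and $E\varepsilon^2\le\sigma^2$,
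\begin{equation}\label{eq:rate}
E\|\bar f_n-f^*\|^2\le4\sigma V\sqrt{\frac{2\Lambda}{n+1}}+\frac{8V^2\Lambda}{n+1}.
\end{equation}
Conversely, if $d\ge\max\{n^2,16\}$, then for every $\sigma\ge0$ the minimax risk with Normal$(0,\sigma^2)$ noise is at least
\[
\frac1K\min\Big\{V^2,\ \sigma V\sqrt{\frac{\log d}n}+\frac{V^2\log d}n\Big\}.
\]
\end{theorem}

\begin{remark}
The zero function has risk at most $V^2$, so the two bounds agree in order when $L\le\log d$. Compared with \eqref{eq:BK}, the range of the function no longer multiplies $1/\sqrt n$, and the noiseless rate becomes $1/n$. Averaging over $m$ random subsamples, in place of all of them, adds at most $V^2/m$ to the risk.
\end{remark}

\begin{proof}
Membership follows from convexity. For squared error, $\calL(f)=E\varepsilon^2+\|f-f^*\|^2$. Squaring the bound of Theorem \ref{thm:bag} and using $C_{n+1}\le V\sqrt{2\Lambda}$ gives \eqref{eq:rate}.

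For the lower bound we use linear functions of $d-1$ of the inputs, so that the remaining input may be held at $1$. Put $\rho=\sqrt{(\log d)/n}$ and $s=\min\{n,\lfloor\log_2(d-1)\rfloor\}$. There are $s$ points at which these inputs take all $2^s$ sign patterns. The functions $Vx_j/2$ shatter intervals of length $V$ there. By Lemma \ref{lem:lower}, the noiseless risk is at least $V^2s/(16n)\ge V^2\min\{1,\rho^2\}/K$. The same holds with noise, since an estimator could add the noise itself. This suffices when $\sigma\le V\rho$.

When $\sigma>V\rho$, we use the usual sparse packing, as in \cite{RWY}. Let $k=\lceil V/(\sigma\rho)\rceil$, so that $k\le n\le\sqrt d$. Form $k$ disjoint blocks of $\lfloor(d-1)/k\rfloor$ inputs. Choose one signed input from each block, add them, and multiply by $V/(8k)$. There are $a\ge\sqrt d\ge4$ choices in each block. The largest family of such functions that differ pairwise in at least $k/4$ blocks has size $M\ge a$. By counting, it also has $M\ge a^k/(2^ka^{k/4})\ge d^{k/8}$.

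Let the inputs be independent random signs. The squared distances within the family are at least $V^2/(128k)$. The divergence of the sample from the case $f^*=0$ is
\[
\frac{nV^2}{128k\sigma^2}\le\frac{k\log d}{128}\le\frac{\log M}{16}.
\]
By Fano's inequality the risk is at least $V^2/(Kk)$, which is of order $\min\{V^2,\sigma V\rho\}$.
\end{proof}

\subsection{Adaptive estimation}

In practice $V$ is unknown and $f^*$ need not be a network. The identity in \eqref{eq:stable} holds for any fitting rule, so we may average penalized fits instead. Let $V(f)$ be the infimum of the $V$ with $f\in\calF_{L,V}$. Take $N=n+1\ge3$ and $\tau=\sqrt{2(\Lambda+\log N)/N}$. Let $\hat f_S$ minimize
\[
\sum_{i\in S}(Y_i-f(X_i))^2+\mathrm{pen}(f),\qquad
\mathrm{pen}(f)=2N\sigma\tau V(f)+4N\tau^2V(f)^2,
\]
over all networks with $L$ layers. Let $\bar f_n$ be the average of these fits over the subsets of the sample.

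\begin{corollary}
For Normal$(0,\sigma^2)$ noise, any design and any $f^*\in L_2(P_X)$,
\[
E\|\bar f_n-f^*\|^2\le\inf_f\big\{2\|f-f^*\|^2+8\sigma\tau V(f)+16\tau^2V(f)^2\big\}+\frac{\sigma^2}N ,
\]
where the infimum is over all networks with $L$ layers.
\end{corollary}

\begin{proof}
Take $N$ observations, and write $V_S=V(\hat f_S)$. The identity in \eqref{eq:stable}, the Cauchy--Schwarz inequality and Lemma \ref{lem:net} give $\sum_i(a_i^+-a_i^-)^2\le4N\tau^2E_SV_S^2$. By convexity, as in Theorem \ref{thm:bag},
\begin{equation}\label{eq:adapt}
\sum_i(a_i^--f^*(X_i))^2\le4E_S\Big[\sum_{i\in S}(\hat f_S-f^*)^2(X_i)+2N\tau^2V_S^2\Big].
\end{equation}
Let $W_S$ be the supremum of $\sum_{i\in S}\varepsilon_ih(X_i)$ over $h\in\calF_{L,1}$. By the minimizing property, for any fixed network $f$ the bracket is at most
\[
\sum_{i\in S}\big\{(f-f^*)^2(X_i)-2\varepsilon_if(X_i)\big\}+\mathrm{pen}(f)+2(W_S-N\sigma\tau)V_S-2N\tau^2V_S^2 .
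\]
The sum has expectation $N\|f-f^*\|^2/2$. The last two terms total at most $(W_S-N\sigma\tau)_+^2/(2N\tau^2)$. By Lemma \ref{lem:net},
\[
P(W_S>N\sigma\tau+s)\le N^{-1}e^{-s^2/(2N\sigma^2)},
\]
so their expectation is at most $\sigma^2/(N\tau^2)\le\sigma^2/4$. Take expectations in \eqref{eq:adapt} and divide by $N$.
\end{proof}

Some matters are not settled here. The proof of Theorem \ref{thm:main} uses the bound on the noise to ensure that $f^*$ answers every question. We have not proved the corresponding formula for Gaussian noise, where our general upper bound is Theorem \ref{thm:bag}. The dependence on depth in \eqref{eq:rate} comes only from Lemma \ref{lem:net}, and any better bound on the Rademacher complexity carries over by Lemma \ref{lem:weights}. No claim is made that the estimators can be computed efficiently.

\end{document}
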